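# A Short Proof of the Convergence Rate of the Gradient Projection Method for Convex Optimal Control Problems under a Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Preininger and Vuong for the gradient projection method in optimal control. The objective is assumed to be convex, to have an $L$-Lipschitz gradient, and to grow with order $2\theta+2$, $\theta>0$, around the optimal control. For stepsizes in $[\lambda_{\min},1/L]$, $\lambda_{\min}>0$, one comparison per step shows that a negative power of the objective gap grows at least linearly. This gives the rate $O(k^{-1/\theta})$ for the squared error of the controls and the rate $O(k^{-1-1/\theta})$ for the objective values. The same estimate covers non-summable diminishing stepsizes.

**Keywords:** Gradient projection method, Growth condition, Convergence rate, Optimal control, Bang-bang control.

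**Mathematics Subject Classification (2010).** 49J15, 49M05, 90C25.

## 1 Introduction

Control problems in which the control enters linearly usually have no strongly convex objective, and their solutions are often bang-bang. Preininger and Vuong [11] analysed the gradient projection method for such problems, in the form

$$\text{minimize } \psi(x,u):=g(x(T))+\int_0^T h(t,x(t),u(t))\,dt \tag{1.1}$$

subject to

$$\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U:=[-1,1]^m\quad\text{for a.e. } t\in[0,T],\qquad x(0)=x_0\in\mathbb R^n. \tag{1.2}$$

They assume that the objective $J$, as a function of the control alone, is convex, has an $L$-Lipschitz gradient, and grows with order $2\theta+2>2$ around the solution $u^*$. For stepsizes in $[\lambda_{\min},1/L]$, their main result [11, Theorem 3.2] states that $\|u_k-u^*\|^2=O(k^{-1/\theta})$ and that the gaps $J(u_k)-J(u^*)$ are decreasing and summable.

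Their proof derives an implicit recursion for $\|u_k-u^*\|^2$ from the variational inequality of the projection and solves it with a lemma of Li and Mordukhovich [7]. Monotonicity and summability require two further arguments, and diminishing stepsizes require a lemma of Dong [2].

Growth conditions of this type have also been studied in general optimization. The rate $O(k^{-1-1/\theta})$ for the values of projected gradient methods goes back to Dunn [3]. Bolte, Nguyen, Peypouquet and Suter [1] convert growth into a Kurdyka–Łojasiewicz inequality and majorize the method by a one-dimensional proximal sequence; see also Garrigos, Rosasco and Villa [4]. Liu and Yang [8, Theorem 1] have a brief argument for the stepsize $1/L$. It takes the classical $O(1/k)$ theorem as given, applies it on successive stages that halve the gap, and adds up their lengths.

The proof below follows only the objective gap. We compare $u_{k+1}$ with one point of the segment from $u_k$ to $u^*$, chosen so that the quadratic error is at most half of the linear gain. A negative power of the gap then increases by a fixed amount at each step, and all assertions of the theorem follow from this. We need no variational inequality, distance recursion, Kurdyka–Łojasiewicz inequality, $O(1/k)$ theorem, division into stages, or auxiliary lemma on sequences. Of the projection we use only that it is a nearest point.

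Neither the exponents nor the two devices in the proof are new. Comparison along the segment is Nesterov's technique for convex and strongly convex problems [9], and Kolzenburg and Richtárik [6, Appendix B.3] use a comparison point under quadratic growth, the case $\theta=0$. Passing to a negative power is classical [10, Chapter 2]. Related recursions for the gap, with two regimes, appear for the Frank–Wolfe method in [12] and for unconstrained gradient descent in [5, Theorem 2.2]. Our contribution is to combine these devices into one estimate, valid from the first step, that proves both convergence theorems of [11]. The results of [3, 4] are quoted from memory, and we have not compared their proofs with ours.

Section 2 lists the assumptions, Section 3 contains the proof, and Section 4 records how little of the setting it uses.

## 2 Preliminaries

Let $\mathcal U:=L^2([0,T],U)$, a closed convex subset of $L^2([0,T],\mathbb R^m)$. The norm and inner product are those of $L^2$, and $P_{\mathcal U}(z)$ is the point of $\mathcal U$ nearest to $z$. We work under the assumptions of [11].

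**Assumption (A1).** Each $u\in\mathcal U$ determines exactly one trajectory $x(u)$ of (1.2). We write $J(u):=\psi(x(u),u)$.

**Assumption (A2).** $J$ attains its minimum $J^*$ over $\mathcal U$ at some $u^*$.

**Assumption (A3).** $J$ is differentiable on $\mathcal U$, and $\nabla J$ is Lipschitz continuous with constant $L\ge0$.

**Assumption (A4).** $J$ is convex.

**Assumption (A5).** There are $\beta>0$ and $\theta>0$ such that

$$J(u)-J^*\ge\beta\|u-u^*\|^{2\theta+2}\qquad\forall u\in\mathcal U .$$

For convex bang-bang problems, (A5) holds when the components of the switching function grow with order $\theta$ around their zeros [11, Proposition 2.4]. This motivates the assumption and is not used below. Throughout, we read $1/0$ and $0^{-\theta}$ as $+\infty$.

We need one standard fact from calculus.

**Lemma 2.1.** *Under (A1), (A3) and (A4), all $u,v\in\mathcal U$ satisfy*

$$0\le J(v)-J(u)-\langle\nabla J(u),v-u\rangle\le\frac L2\|v-u\|^2. \tag{2.1}$$

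*Proof.* Put $\varphi(r):=J(u+r(v-u))$. The middle term equals $\int_0^1(\varphi'(r)-\varphi'(0))\,dr$. The integrand is nonnegative by (A4) and at most $Lr\|v-u\|^2$ by (A3). Q.E.D.

## 3 Convergence Analysis

**Algorithm GPM.** Given $u_0\in\mathcal U$ and stepsizes $\lambda_k>0$, compute

$$u_{k+1}=P_{\mathcal U}\big(u_k-\lambda_k\nabla J(u_k)\big),\qquad k=0,1,\dots$$

The version in [11] stops when $u_{k+1}=u_k$. Such a point is a fixed point for every stepsize, so omitting the test merely extends the sequence by a constant.

Define $s_k\ge0$ by the first of the following relations. The second is then (A5) at $u_k$:

$$J(u_k)-J^*=\beta s_k^{\theta+1},\qquad \|u_k-u^*\|^2\le s_k. \tag{3.1}$$

Also put $c:=\theta\beta/(2\theta+2)$. The whole analysis rests on the next estimate.

**Proposition 3.1.** *Assume (A1)–(A5) and $\lambda_kL\le1$. Then $s_{k+1}\le s_k$, with strict inequality if $s_k>0$. Moreover, every $\lambda\in(0,\lambda_k]$ with $\lambda\beta s_k^\theta\le1$ satisfies*

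$$s_{k+1}^{-\theta}\ge s_k^{-\theta}+c\lambda. \tag{3.2}$$

*Proof.* Consider

$$Q(v):=\langle\nabla J(u_k),v-u_k\rangle+\frac1{2\lambda_k}\|v-u_k\|^2 .$$

Up to an additive constant, $2\lambda_kQ(v)$ is the squared distance from $v$ to $u_k-\lambda_k\nabla J(u_k)$. Hence $u_{k+1}$ minimizes $Q$ over $\mathcal U$.

Fix $\lambda$ as in the statement (any sufficiently small $\lambda>0$ qualifies), and put $\tau:=\lambda\beta s_k^\theta\in[0,1]$. Then

$$J(u_{k+1})-J(u_k)\;\le\;Q(u_{k+1})\;\le\;Q\big(u_k+\tau(u^*-u_k)\big)\;\le\;-\tau\beta s_k^{\theta+1}+\frac{\tau^2s_k}{2\lambda}\;=\;-\frac\tau2\,\beta s_k^{\theta+1}.$$

The first inequality is the upper bound in (2.1), since $L\le1/\lambda_k$. The second is the minimality of $u_{k+1}$. The third uses the lower bound in (2.1), together with (3.1) and $\lambda\le\lambda_k$. Thus

$$s_{k+1}^{\theta+1}\le(1-\tau/2)\,s_k^{\theta+1},$$

which proves the first assertion.

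If $s_{k+1}=0$, then (3.2) is trivial. Otherwise raise the last inequality to the power $-q$, where $q:=\theta/(\theta+1)$. Bernoulli's inequality $(1-y)^{-q}\ge1+qy$ for $0\le y<1$ gives

$$s_{k+1}^{-\theta}\ge(1+q\tau/2)\,s_k^{-\theta}=s_k^{-\theta}+c\lambda. \qquad\text{Q.E.D.}$$

Parts (i) and (ii) of the following theorem are [11, Theorem 3.2].

**Theorem 3.2.** *Assume (A1)–(A5) and $0<\lambda_{\min}\le\lambda_k\le1/L$ for all $k$. Put $\lambda:=\min\{\lambda_{\min},1/(\beta s_0^\theta)\}$ and $\eta:=(c\lambda)^{-1/\theta}$. Then*

*(i) $\|u_k-u^*\|^2\le\eta k^{-1/\theta}$ for all $k\ge1$;*

*(ii) $J(u_k)$ is nonincreasing, strictly decreasing as long as $u_k\ne u^*$, and $\sum_{k=0}^\infty(J(u_k)-J^*)<\infty$;*

*(iii) $J(u_k)-J^*\le\beta\eta^{\theta+1}k^{-1-1/\theta}$ for all $k\ge1$.*

*Proof.* Proposition 3.1 and (3.1) give the monotonicity statements. In particular $s_k\le s_0$, so (3.2) holds with the same $\lambda$ at every step. Hence $s_k^{-\theta}\ge c\lambda k$, that is, $s_k\le\eta k^{-1/\theta}$. By (3.1) this yields (i) and (iii), and the bound in (iii) is summable. Q.E.D.

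**Remark 3.3.** In [11, Example 3.4] it is asked whether the summability in (ii) can be improved to a bound of order $k^{-1-1/\theta}$. Part (iii) shows that it can, in agreement with the rates in [3, 4, 8].

The same proposition gives [11, Theorem 3.6], again with a stronger bound on the values.

**Theorem 3.4.** *Assume (A1)–(A5), $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$. Then there is $N\ge1$ such that, with $\mu_k:=\sum_{i=N}^{k-1}\lambda_i$, all $k>N$ satisfy*

*(i) $\|u_k-u^*\|^2\le(c\mu_k)^{-1/\theta}$;*

*(ii) $J(u_k)-J^*\le\beta(c\mu_k)^{-1-1/\theta}$.*

*In particular, $u_k\to u^*$ strongly and $J(u_k)-J^*=o(1/\mu_k)$.*

*Proof.* Eventually $\lambda_kL\le1$, so $s_k$ is eventually nonincreasing and therefore bounded. Choose $N\ge1$ such that $\lambda_kL\le1$ and $\lambda_k\beta s_k^\theta\le1$ for all $k\ge N$. Applying (3.2) with $\lambda=\lambda_k$ at each of these steps gives $s_k^{-\theta}\ge c\mu_k$. The claims follow from (3.1) and $\mu_k\to\infty$. Q.E.D.

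The example from [11, Examples 3.4 and 3.7] shows that the exponents in both theorems are optimal.

**Example 3.5.** Let $T=m=1$, $J(u)=\int_0^1t^\theta u(t)\,dt$ and $u^*\equiv-1$. Only (A5) needs checking. For $u\in\mathcal U$ put $w:=u+1\in[0,2]$ and $\rho:=\frac14\int_0^1w\,dt\le\frac12$. Then $\|w\|^2\le8\rho$ and $\int_\rho^1w\,dt\ge2\rho$, so

$$J(u)-J^*\ge\rho^\theta\int_\rho^1w\,dt\ge2\rho^{\theta+1}\ge2\cdot8^{-\theta-1}\|u-u^*\|^{2\theta+2}.$$

Starting from $u_0\equiv0$, the iterates are $u_k(t)=\max\{-1,-\Lambda_kt^\theta\}$, where $\Lambda_k:=\sum_{i<k}\lambda_i$. Once $\Lambda_k\ge1$, the substitution $y=\Lambda_k^{1/\theta}t$ gives

$$\|u_k-u^*\|^2=\Lambda_k^{-1/\theta}\int_0^1(1-y^\theta)^2\,dy,\qquad J(u_k)-J^*=\Lambda_k^{-1-1/\theta}\int_0^1y^\theta(1-y^\theta)\,dy .$$

For constant stepsizes $\Lambda_k$ is proportional to $k$, and in Theorem 3.4 we have $\Lambda_k/\mu_k\to1$.

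## 4 Concluding remarks

The proof of Proposition 3.1 uses convexity only in the direction of $u^*$. The estimates of Section 3 therefore hold for a subset $\mathcal U$ of any real Hilbert space, provided that:

- $\mathcal U$ contains the segment from $u^*$ to each of its points;
- $J$ satisfies (A5), the upper bound in (2.1), and the lower bound in (2.1) for $v=u^*$;
- each $u_{k+1}$ is a point of $\mathcal U$ nearest to $u_k-\lambda_k\nabla J(u_k)$.

On such nonconvex sets the variational inequality for the projection can fail, so the argument of [11] does not apply there as it stands.

The trajectory estimates [11, Corollaries 3.5 and 3.8] are deduced from the estimates for the controls. Under the additional assumptions on the dynamics made there, they follow in the same way from Theorems 3.2 and 3.4.

## References

[1] Bolte J., Nguyen T.P., Peypouquet J., Suter B.W.: From error bounds to the complexity of first-order descent methods for convex functions. Math. Program., 165(2), 471–507 (2017)

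[2] Dong Y.: Comments on "The proximal point algorithm revisited". J. Optim. Theory Appl., 166(1), 343–349 (2015)

[3] Dunn J.C.: Global and asymptotic convergence rate estimates for a class of projected gradient processes. SIAM J. Control Optim., 19(3), 368–400 (1981)

[4] Garrigos G., Rosasco L., Villa S.: Convergence of the forward-backward algorithm: beyond the worst-case with the help of geometry. Math. Program., 198, 937–996 (2023)

[5] Grimmer B.: Provably faster gradient descent via long steps. arXiv:2307.06324 (2023)

[6] Kolzenburg J.N., Richtárik P.: An adaptive short-step variant of BroxGD with linear convergence under quadratic growth. arXiv:2611.11354 (2026)

[7] Li G., Mordukhovich B.S.: Hölder metric subregularity with applications to proximal point method. SIAM J. Optim., 22(4), 1655–1684 (2012)

[8] Liu M., Yang T.: Adaptive accelerated gradient converging methods under Hölderian error bound condition. arXiv:1611.07609 (2016)

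[9] Nesterov Y.: Gradient methods for minimizing composite functions. Math. Program., 140, 125–161 (2013)

[10] Polyak B.T.: Introduction to Optimization. Optimization Software, New York (1987)

[11] Preininger J., Vuong P.T.: On the convergence of the gradient projection method for optimal control problems with bang-bang solutions. Research Report 2017-10, ORCOS, TU Wien (2017). Journal version: Comput. Optim. Appl., 70(1), 221–238 (2018). Statement numbers refer to the report.

[12] Xu Y., Yang T.: Frank-Wolfe method is automatically adaptive to error bound condition. arXiv:1810.04765 (2018)
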